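# Active multiple matrix completion with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active multiple matrix completion, a learner divides a sampling budget among $K$ matrices of unknown ranks. Locatelli, Carpentier and Valko showed that not knowing the ranks costs only logarithmic factors. We show that this conclusion depends on memory. For bounded observations, we determine up to logarithms the number of samples needed by a learner with $s$ bits, for every $\ell_p$ loss and every $s$ slightly larger than the size of the answer. For $d\times d$ matrices of total rank $R$, and maximal mean squared error $\varepsilon$, this number is
$$\frac d\varepsilon\left(R+K\min\left\{R,\ \frac{d}{s\varepsilon},\ \frac{d}{\sqrt s}\right\}\right).$$
The second term disappears if the ranks are known. If they are not, even a memory polynomially larger than the answer can leave every active strategy no better than the even split. The main step is a lower bound for detecting a low-rank matrix in a stream, proved through a Poincaré inequality for the posterior of its factors.

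## 1 Introduction

We study a learner that must complete $K$ matrices from a shared budget of noisy entries, and that cannot keep everything it has seen. Without the memory constraint, this is the problem of Locatelli et al. (2019). Their strategy, MALocate, matches up to logarithms an oracle that knows the ranks, and it can save a factor $K$ over the even split. It is driven by the error estimator of Carpentier et al. (2018), which compares two observations of the same entry.

To notice that an entry has come up twice, one has to remember the first time. MALocate therefore stores a dataset whose size grows like $1/\varepsilon$. Estimation alone is much lighter, as online methods keep little more than the factors of the matrix (Hardt and Price, 2014; Yun et al., 2015; Jin et al., 2016). Locatelli et al. point out that online estimators can be used inside their strategy. This raises the question of whether the whole strategy, including its adaptation to the ranks, can run in the memory of its estimator. We prove that no strategy can, and we find how much memory adaptation takes.

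The closest earlier work is on streaming uniformity testing. Diakonikolas et al. (2019) introduced a tester that matches a small stored sample against a long stream. They proved lower bounds by controlling the information gained in each round, and we use the same accounting. Canonne and Yang (2024) added a tester based on hashing, and Li and Lyu (2025) proved multi-pass lower bounds. The hard instances in this literature have independent random signs, which here would be a matrix of nearly full rank. Memory lower bounds are also known for tensor PCA (Dudeja and Hsu, 2024), sparse planted structures (Garg et al., 2026) and non-Gaussian component testing (arXiv:2612.42591), under other observation models.

Low rank creates a specific difficulty. A memory of $s$ bits can know only about $s$ independent signs, but our learner has room for the *entire* hidden matrix. We must show that nothing it can compute from the data predicts the matrix well, although the full data would easily reveal that the matrix is nonzero.

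Our main result is a lower bound for all active strategies with $s$ bits (Theorem 2). It exceeds the unconstrained rate by a factor of up to $K$, and it rests on a lower bound for a single matrix (Theorem 3). A simple strategy, StreamAlloc, shows that the bound is tight up to logarithms (Theorem 1).

## 2 Multiple matrix completion with bounded memory

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm of a vector and $\circ$ for the entrywise product. The matrix $\mathbf 1_X$ has a one at position $X$ and zeros elsewhere. The letters $c,C$ denote positive numerical constants.

### 2.1 Active multiple matrix completion

There are $K$ unknown matrices $M^k\in[-1,1]^{d\times d}$ of ranks $r_k$, with $d\ge2$. A query to matrix $k$ returns a fresh independent pair $(X,Y)$ such that
$$X\text{ is uniform on }[d]^2,\qquad |Y|\le1,\qquad \mathbb E[Y\mid X]=M^k_X .$$
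This includes binary feedback, $Y\in\{-1,1\}$, which we use in all lower bounds. For $p\in[1,\infty]$, the loss is
$$\mathcal L^p=\Big(\sum_k \mathrm{err}_k^{\,p}\Big)^{1/p},\qquad \mathrm{err}_k=\frac{\|\widehat M^k-M^k\|_F^2}{d^2}.$$
For $p=\infty$ it is the max loss, and we read $1/p=0$ and $p/(p+1)=1$.

Fix an integer $R$ with $K\le R\le Kd$, and let $\mathcal P(R)$ be the class of problems with $\sum_k r_k\le R$. Throughout, $0<\varepsilon\le1/36$ and $\ell=\log(Kd/\varepsilon)$. On $\mathcal P(R)$, the rate of Locatelli et al. (2019) corresponds, up to logarithms, to reaching loss $\varepsilon$ with
$$n_0=\frac{K^{1/p}Rd}{\varepsilon}$$
samples. For $R\le d$, the even split needs order $KRd/\varepsilon$.

### 2.2 Strategies with bounded memory

An *$s$-bit strategy* keeps a state $W_t\in\{0,1\}^s$, where $W_0$ is independent of the problem. At round $t$ it does the following.

1. It draws an index $k_t$ from a law that depends on $(t,W_{t-1})$.
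2. It receives a sample $(X_t,Y_t)$ from matrix $k_t$.
3. It draws $W_t$ from a law that depends on $(t,W_{t-1},k_t,X_t,Y_t)$.

After $n$ rounds, the output is a possibly randomized function of $W_n$. Computation within a round is free, and the strategy may depend on $K,d,R,p,\varepsilon$.

We denote by $n_p(\varepsilon,s)$ the least $n$ for which some $s$-bit strategy has $\mathbb E\mathcal L^p\le\varepsilon$ on every problem in $\mathcal P(R)$.

### 2.3 The critical rank

Define
$$\psi_s(\eta)=\min\left\{\frac d{s\eta},\ \frac d{\sqrt s}\right\}.$$
With $s$ bits, checking that an error is below $\eta$ will cost about as much as learning a matrix of rank $1+\psi_s(\eta)$ to that accuracy.

The class $\mathcal P(R)$ allows $R/q$ matrices of rank $q$, and each of them then needs accuracy $\varepsilon(q/R)^{1/p}$. We solve the equation $q=\psi_s(\varepsilon(q/R)^{1/p})$ and clip the solution to $[R/K,R]$. This gives
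$$q_\star=\max\left\{\frac RK,\ \min\left\{R,\ \frac d{\sqrt s},\ \Big(\frac{dR^{1/p}}{s\varepsilon}\Big)^{\frac p{p+1}}\right\}\right\}.$$
We also set
$$\eta_\star=\varepsilon\Big(\frac{q_\star}R\Big)^{1/p},\qquad n_\star=\frac{Kq_\star d}{\eta_\star}=n_0\Big(\frac{Kq_\star}R\Big)^{1-1/p}.\tag{1}$$
Since $\psi_s$ is nonincreasing,
$$q_\star<R\ \Rightarrow\ \psi_s(\eta_\star)\le q_\star,\qquad\quad q_\star>R/K\ \Rightarrow\ \psi_s(\eta_\star)\ge q_\star.\tag{2}$$

## 3 StreamAlloc algorithm

StreamAlloc treats the matrices one after another. For each, it doubles a guess of the rank until the resulting estimate passes a test.

> **Algorithm 1: StreamAlloc**
>
> Set $\eta=\eta_\star/8$. For $k=1,\dots,K$:
> 1. Set $q=\lceil q_\star\rceil$.
> 2. Compute $\widehat M^k=\mathrm{Estimate}(k,q,\eta)$.
> 3. If $q=R$, store $\widehat M^k$ and move to the next matrix.
> 4. Run $\mathrm{Certify}(k,\widehat M^k,\eta)$. If it accepts, store $\widehat M^k$ and move to the next matrix.
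> 5. Set $q=\min(2q,R)$ and return to step 2.
>
> Output the stored estimates. If the memory or the budget runs out first, output zeros.

Both sub-procedures use fresh samples. In their guarantees, $\eta\in[\varepsilon/(8K),1]$, $1\le q\le R$ and $\delta=e^{-4\ell}$. Full descriptions and proofs are in Appendix A.

**Computing the estimator.** Estimate is a noisy block power method (Hardt and Price, 2014) with $O(q\ell)$ columns. We need it without assumptions on spectral gaps or incoherence, so we include a short analysis.

**Proposition 1.** *Estimate uses $O(qd\ell^4/\eta)$ samples and $O(qd\ell^3)$ bits. It returns a matrix of rank $\hat r\le q$, stored in $O(\hat rd\ell)$ bits, whose entries are clipped to $[-1,1]$ when read. If $r_k\le q$, then with probability at least $1-\delta$ we have $\hat r\le r_k$ and $\mathrm{err}_k\le\eta r_k/q$.*

**Testing the error.** Certify correlates the residuals of two independent samples. It either stores the first sample, as in Diakonikolas et al. (2019), or sketches both, as in Alon et al. (2002). The two options give the two terms of $\psi_s$. They parallel the two upper bounds of Canonne and Yang (2024).

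**Proposition 2.** *Let $s\ge C\ell$ and fix $\widehat M^k\in[-1,1]^{d\times d}$. Certify uses $O(\ell^2(1+\psi_s(\eta))d/\eta)$ samples, and at most $s/2$ bits besides those of $\widehat M^k$. With probability at least $1-\delta$, it accepts if $\mathrm{err}_k\le\eta$ and rejects if $\mathrm{err}_k\ge4\eta$.*

**The first guess.** Guessing below $R/K$ saves at most a constant factor in the worst case. Below $\psi_s(\eta_\star)$, checking a guess costs more than the guess saves. This is why every matrix starts at rank $q_\star$. When $q_\star=R$, StreamAlloc is the even split.

## 4 Analysis

We show that $n_p(\varepsilon,s)$ equals $n_\star$ up to logarithmic factors.

### 4.1 Upper bound for StreamAlloc

**Theorem 1.** *If $s\ge CRd\ell^3$, then $n_p(\varepsilon,s)\le C\ell^4n_\star$ for every $p\in[1,\infty]$.*

The proof is in Appendix A. Up to logarithms, the condition on $s$ only asks for room to write the factors of the $K$ matrices.

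**Remark 1.** If the ranks are known, extra memory is not needed. Call Estimate once per matrix, with $q=\max(r_k,\lceil R/K\rceil)$ and $\eta=\varepsilon K^{-1/p}/2$. By Proposition 1, this reaches expected loss $\varepsilon$ with $O(\ell^4n_0)$ samples and $O(Rd\ell^3)$ bits. The ratio $n_\star/n_0$ is therefore the price of not knowing the ranks.

### 4.2 Lower bound

**Theorem 2.** *If $s\ge d$, then $n_p(\varepsilon,s)\ge c\ell^{-3}n_\star$ for every $p\in[1,\infty]$.*

The proof, in Appendix C, hides a few matrices of rank about $q_\star$ among zero matrices. The next result shows that the learner cannot find them.

**Theorem 3.** *There is a numerical constant $c_0\in(0,1)$ with the following property. Let $r,s,T$ be positive integers, let $\eta>0$, and let $\lambda\ge10\log(10Td)$. Suppose that*
$$\lambda^3\le r\le\min\Big\{d,\frac{c_0}\eta\Big\},\qquad T\le\frac{c_0d}{\eta\lambda^3}\min\{r,\psi_s(\eta)\}.\tag{3}$$
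*Then there is a law $\mu$, depending only on $d,r,\eta$, on matrices of rank at most $r$ with entries in $[-1/2,1/2]$, such that:*

1. *$\|M\|_F^2\ge\eta d^2/2$ with $\mu$-probability at least $9/10$.*
2. *For every $s$-bit strategy that reads $T$ binary samples of one matrix $M$, the laws of $W_T$ under $M=0$ and under $M\sim\mu$ are within $1/10$ in total variation.*

With unlimited memory, repeated entries separate these two hypotheses after $O(d/\eta)$ samples, whatever the rank. If instead $s\le\min\{d/(r\eta),\,d^2/r^2\}$, detecting the matrix takes as many samples as estimating it, up to logarithms.

The proof, in Appendix B, has three steps.

- A new sample adds about $d^{-2}\,\mathbb E\|\mathbb E[M\mid W_t]\|_F^2$ to the divergence between the two hypotheses.
- Below the estimation threshold, the posterior of the factors of $M$ is symmetric and strongly log-concave. Two applications of the Poincaré inequality show that the posterior mean of $M$ is a Lipschitz function of the data, with a constant of order $\eta$ up to logarithms.
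- The posterior mean is therefore close to a sub-Gaussian vector in $\mathbb R^{d\times d}$. From such a vector, $s$ bits retain no more energy than about $s$ coordinates carry, although $M$ itself has only $2rd$ parameters.

For the max loss, Theorems 1 and 2 give the formula in the abstract. When $\varepsilon\ge R/d$, the term $d/\sqrt s$ can be dropped, because $d/\sqrt s\le d/(s\varepsilon)$ forces $d/\sqrt s\ge d\varepsilon\ge R$.

**Corollary 1 (max loss).** *If $\varepsilon\ge R/d$ and $s\ge CRd\ell^3$, then up to powers of $\ell$,*
$$n_\infty(\varepsilon,s)\asymp\begin{cases}KRd/\varepsilon,& s\le d/(R\varepsilon),\\ Kd^2/(s\varepsilon^2),& d/(R\varepsilon)\le s\le Kd/(R\varepsilon),\\ Rd/\varepsilon,& s\ge Kd/(R\varepsilon).\end{cases}$$

The first line is the cost of the even split, and the last is the cost of MALocate. When $R$ is of order $K$, the last line requires about $d/\varepsilon$ bits. Up to logarithms, this is the size of the whole sample taken from a typical matrix.

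## 5 A worked example

Take $p=\infty$, $K=R=d^{1/6}$ and $\varepsilon=d^{-1/2}$, and ignore logarithms. The answer fits in $d^{7/6}$ bits. All the budgets below are much smaller than $d^2$.

| Memory | Even split | Best strategy, ranks unknown | Best strategy, ranks known |
|---|---|---|---|
| $d^{7/6}\le s\le d^{4/3}$ | $d^{11/6}$ | $d^{11/6}$ | $d^{5/3}$ |
| $d^{4/3}\le s\le d^{3/2}$ | $d^{11/6}$ | $d^{19/6}/s$ | $d^{5/3}$ |
| $s\ge d^{3/2}$ | $d^{11/6}$ | $d^{5/3}$ | $d^{5/3}$ |

Here a learner that could store the answer $K$ times over still gains nothing, in the worst case, from being active.

## 6 Conclusion and discussion

Adaptation to unknown ranks is nearly free in samples only if the learner has enough memory. We determined the tradeoff, up to logarithms, for every $\ell_p$ loss. The loss of efficiency reaches $K^{1-1/p}$, which is the entire advantage of active allocation on $\mathcal P(R)$.

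Three limitations remain. Our bounds differ by a factor $\ell^7$. StreamAlloc takes $R$ and $\varepsilon$ as inputs, whereas MALocate does not; the lower bound holds even when they are given. Finally, our hard instances have binary feedback, whose conditional variance $1-M_X^2$ depends on the entry. We do not determine the tradeoff under the further promise that this variance is exactly constant.

## A Upper bound for StreamAlloc

We use two known results.

**Proposition 3 (Tropp, 2012).** *Let $A_i$ be independent centered $d\times d$ matrices with $\|A_i\|\le b$. Suppose that $\|\sum\mathbb EA_iA_i^\top\|\le v$ and $\|\sum\mathbb EA_i^\top A_i\|\le v$. Then $\|\sum A_i\|\le\sqrt{2vx}+bx$ with probability at least $1-2de^{-x}$. If instead the $A_i$ are fixed matrices times independent standard Gaussians, the bound holds without the term $bx$.*

**Proposition 4 (Vershynin, 2018, Theorem 4.6.1).** *Let $V$ be a fixed matrix with $j$ orthonormal columns, and let $\Omega$ have $m\ge C(j+x)$ columns of independent uniform signs. With probability at least $1-2e^{-x}$, all $j$ singular values of $V^\top\Omega$ are at least $\sqrt m/2$.*

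### A.1 Proof of Proposition 1

Write $M=M^k$ and $r=r_k$. Round each $Y$ at random to $\pm1$, preserving its mean. Set
$$L=\lceil\log_2(4\sqrt d)\rceil,\qquad B=\lceil C\ell^3qd/\eta\rceil,\qquad m=\lceil Cq\ell\rceil,\qquad H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Read $L+1$ batches of $B$ samples. Define $H_b$ like $H$, with $M$ replaced by the sum of $(d^2/B)Y\mathbf 1_X$ over batch $b$. We apply Proposition 3 with variance $d^3/B$ and summands of norm at most $2d^2/B$. With probability at least $1-\delta/2$,
$$\|H_b-H\|\le\tau:=C'\sqrt{d^3\ell/B}\qquad\text{for all }b\le L+1,\tag{4}$$
where $C'$ does not depend on the constant in $B$.

*The procedure.* Draw $\Omega\in\{\pm1\}^{2d\times m}$ uniformly. During batch $b$, accumulate $H_b\cdots H_1\Omega$ from the previous iterate. Up to a known scale, its entries are integers of size at most $B^b$. Keeping two iterates therefore takes $O(dmL\log B)=O(qd\ell^3)$ bits.

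Let $\Pi=H_L\cdots H_1$, and let $Q$ be the orthogonal projector on the range of $\Pi\Omega$. The last two iterates determine $H_{L+1}Q$. Let $\widetilde M$ be its upper right block. Keep the singular components of $\widetilde M$ whose value exceeds $\theta=(2L+2)\tau$, but at most $q$ of them. Round their factors to $O(\ell)$ bits per entry, which is possible because $\|\widetilde M\|\le d^2$ always.

Assume now that $r\le q$ and that (4) holds.

*The projector captures $\Pi$.* This step is the range-finder argument of Halko et al. (2011). Let $\Theta=(H_L-H)\cdots(H_1-H)$, so that $\|\Theta\|\le\tau^L$. By telescoping, $\Gamma=\Pi-\Theta$ is a sum of $L$ products that each contain the factor $H$. Its rank is at most $2rL$.

Let $V$ be an orthonormal basis of the row space of $\Gamma$. It is independent of $\Omega$, so the conclusion of Proposition 4 holds with probability at least $1-\delta/2$. Then $\Gamma=\Gamma\Omega(V^\top\Omega)^+V^\top$. Since $(I-Q)\Gamma\Omega=-(I-Q)\Theta\Omega$ and $\|\Omega\|\le\sqrt{2dm}$,
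$$\|(I-Q)\Pi\|\le\tau^L(1+2\sqrt{2d})\le(2\tau)^L.\tag{5}$$

*The projector captures $H$.* Let $w_0$ be a unit vector with $Qw_0=0$, and suppose that $|Hw_0|>(2L+1)\tau$. Set $w_j=H_{L+1-j}w_{j-1}$ and $\rho_j=|w_j|/|w_{j-1}|$. Then $\rho_1>2L\tau$. For $1\le j<L$, symmetry and (4) give
$$|w_j|^2=\langle H_{L+1-j}w_j,w_{j-1}\rangle\le(|w_{j+1}|+2\tau|w_j|)\,|w_{j-1}|.$$
Hence $\rho_{j+1}\ge\rho_j-2\tau$, and by induction $\rho_j>2\tau$ for all $j\le L$. So $|\Pi^\top w_0|=|w_L|>(2\tau)^L$, which contradicts (5). We conclude that $\|H(I-Q)\|\le(2L+1)\tau$, and therefore $\|\widetilde M-M\|\le\theta$.

*The error.* By Weyl's inequality, at most $r$ singular values of $\widetilde M$ exceed $\theta$. The thresholded matrix differs from $M$ by a matrix of rank at most $2r$ and norm at most $2\theta$. Its error is at most $8r\theta^2/d^2\le\eta r/(4q)$, if the constant in $B$ is large enough.

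If $r=0$, the output is exact. Otherwise we round finely enough to move the matrix by at most $d\sqrt{\eta/(4q)}$ in Frobenius norm, and the error stays below $\eta r/q$. Clipping can only reduce it. ∎

### A.2 Proof of Proposition 2

Let $\Delta=M^k-\widehat M^k$ and $z=\mathrm{err}_k$. Round each residual $Y-\widehat M^k_X$ at random to $\xi\in\{\pm2\}$, preserving its mean. From two independent samples of sizes $u\le v$, define
$$x=\frac du\sum_{i\le u}\xi_i\mathbf 1_{X_i},\qquad x'=\frac dv\sum_{i\le v}\xi'_i\mathbf 1_{X'_i}.$$
Both have mean $\Delta/d$, and their covariances are at most $(4/u)I$ and $(4/v)I$. Hence
$$\mathbb E\langle x,x'\rangle=z,\qquad\operatorname{Var}\langle x,x'\rangle\le\frac{8z}u+\frac{16d^2}{uv}.$$
We have room for $m=\lfloor cs/\ell\rfloor$ records of $O(\ell)$ bits, and $m$ exceeds a large constant. Let $C_1$ be another large constant.

*Case $m\ge C_1/\eta^2$.* Take $u=\min\{m,\lceil C_1d/\eta\rceil\}$ and $v=\max\{u,\lceil C_1d^2/(u\eta^2)\rceil\}$. Store the first sample, and compute $\langle x,x'\rangle$ exactly with one integer counter.

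*Case $m<C_1/\eta^2$.* Take $u=v=\lceil C_1(d+d^2/\sqrt m)/\eta\rceil$. Draw $m$ independent sign matrices $\chi_j$, each with four-wise independent entries and a seed of $O(\log d)$ bits. With $2m$ integer counters, compute
$$\frac1m\sum_{j\le m}\langle\chi_j,x\rangle\langle\chi_j,x'\rangle.$$
Given $x$ and $x'$, this has mean $\langle x,x'\rangle$ and variance at most $2\|x\|_F^2\|x'\|_F^2/m$. The total variance thus grows by at most $2(z+4d^2/u)^2/m$.

In both cases we obtain an unbiased estimate of $z$ with variance at most $(z+\eta)^2/25$. The number of samples is at most
$$\frac{Cd}\eta\Big(1+\min\Big\{\frac d{m\eta},\frac d{\sqrt m}\Big\}\Big)=O\Big(\frac{\ell d}\eta\,(1+\psi_s(\eta))\Big).$$
Accept when the estimate is at most $2\eta$. By Chebyshev's inequality, this errs with probability at most $1/4$ when $z\le\eta$ or $z\ge4\eta$. Certify returns the majority of $O(\ell)$ successive repetitions. ∎

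### A.3 Proof of Theorem 1

Each matrix sees at most $1+\lceil\log_2K\rceil\le K$ guesses, so there are at most $2K^2$ calls. Suppose that they all meet their guarantees, and let $q_k$ be the last guess for matrix $k$. Any guess $q\ge r_k$ ends the loop, so $q_\star\le q_k\le2(q_\star+r_k)$.

*Loss.* If $r_k\le q_k$, then $\mathrm{err}_k\le\eta\min\{1,r_k/q_\star\}$. If $r_k>q_k$, then Certify accepted, so $\mathrm{err}_k\le4\eta$, and also $r_k>q_\star$. In both cases,
$$\mathrm{err}_k\le4\eta\,(r_k/q_\star)^{1/p}=\frac\varepsilon2\,(r_k/R)^{1/p}.$$
Hence $\mathcal L^p\le\varepsilon/2$.

*Samples.* Certify is called only if $q_\star<R$, and then $\psi_s(\eta)\le8q_\star$ by (2). A guess $q$ therefore costs $O(\ell^4qd/\eta)$ samples. All the guesses together sum to at most $3\sum_kq_k\le12Kq_\star$. The total is $O(\ell^4n_\star)$.

*Memory.* The stored estimate of $M^k$ has rank at most $r_k$ before clipping. Everything other than Certify thus fits in $O(Rd\ell^3)\le s/2$ bits.

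Finally, the loss never exceeds $4K$. Failed calls add at most $8K^3\delta\le\varepsilon/2$ to its expectation. ∎

## B Lower bound for a single matrix

We prove Theorem 3, using two more known results.

**Proposition 5 (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).** *Let $\nu$ have density proportional to $e^{-\Psi}$ on a closed convex set with nonempty interior, on which $\nabla^2\Psi\succeq\alpha I$ with $\alpha>0$. Then $\operatorname{Var}_\nu f\le\alpha^{-1}\mathbb E_\nu|\nabla f|^2$ for smooth $f$. Moreover, $\mathbb E_\nu e^{f-\mathbb E_\nu f}\le e^{\kappa^2/(2\alpha)}$ for $\kappa$-Lipschitz $f$.*

**Proposition 6 (Gordon's inequality with Gaussian concentration; Halko et al., 2011, Section 10).** *If $V\in\mathbb R^{d\times r}$ is standard Gaussian and $A$ is fixed, then $\|AV\|\le\|A\|_F+\|A\|(\sqrt r+\sqrt{2x})$ with probability at least $1-e^{-x}$.*

The constants $C$ below do not depend on $c_0$, which we take small enough. Set
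$$a=\sqrt{\eta/r},\qquad\sigma^2=\frac1{8\lambda},\qquad D=\frac{c_0r}{\eta\lambda^3},\qquad\Lambda=2\Big(\frac T{d^2}+\lambda\Big).$$
By (3), we have $d\ge r\ge\lambda^3\ge1000$ and
$$\frac Td\le D,\qquad r\le D,\qquad\Lambda r\le4D\lambda,\qquad a^2D=\frac{c_0}{\lambda^3},\qquad a^2r\sqrt{D\lambda}\le\frac{c_0}\lambda.\tag{6}$$

### B.1 The prior

For $U\in\mathbb R^{d\times r}$ with rows $u_i$, consider the symmetric convex body
$$\mathcal C=\{U:\ \|U\|\le3\sqrt d,\ \ \max_i|u_i|\le3\sqrt r\}.$$
Let $U$ and $V$ be independent standard Gaussian matrices, each conditioned to lie in $\mathcal C$. Let $\mu$ be the law of $M=aUV^\top$. By Proposition 6, the conditioning event has probability at least $1-2(d+1)e^{-\lambda}\ge1/2$. The entries of $M$ are bounded by $9ar=9\sqrt{\eta r}\le1/2$.

Before conditioning, $\|UV^\top\|_F^2$ has mean $d^2r$ and variance
$$2d\,\mathbb E\operatorname{tr}[(V^\top V)^2]+d^2\operatorname{Var}\|V\|_F^2=2d^2r(2d+r+1)\le8d^3r.$$
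Chebyshev's inequality gives $\mu(\|M\|_F^2<\eta d^2/2)\le64/(dr)\le1/10$. This proves the first claim.

### B.2 A Gaussian version of the stream

Let $G_i=M_{X_i}+\sigma Z_i$, with independent standard Gaussians $Z_i$. Let $Y'_i$ be a random sign whose conditional mean is $G_i$ clipped to $[-1,1]$. Then $\mathbb E[Y'_i\mid M,X_i]=h(M_{X_i})$ for a function $h$ that satisfies, for $|y|\le1/2$,
$$|h(y)-y|\le\sigma\,\mathbb E\big[|Z_1|\,;\ |Z_1|>1/(2\sigma)\big]\le e^{-\lambda}.\tag{7}$$
The stream $(X_i,Y'_i)_{i\le T}$ is therefore within $Te^{-\lambda}$, in total variation, of the true stream under $\mu$. From now on we run the strategy on this modified stream.

Fix $t\le T$, and define
$$N=\sum_{i\le t}\mathbf 1_{X_i},\qquad S(U,V,Z)=N\circ(aUV^\top)+\sigma\sum_{i\le t}Z_i\mathbf 1_{X_i}.$$
Note that $S(U,V,Z)=\sum_{i\le t}G_i\mathbf 1_{X_i}$. For any matrix $S$, let $\pi_S$ be the law on $\mathcal C^2$ with density proportional to $e^{-\Psi_S}$, where
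$$\Psi_S(U,V)=\frac{\|U\|_F^2+\|V\|_F^2}2+\frac1{\sigma^2}\Big(\frac12\langle N\circ M,M\rangle-\langle S,M\rangle\Big),\qquad M=aUV^\top.$$
Let $F(S)=\mathbb E_{\pi_S}M$. By Bayes' rule,
$$\overline M:=\mathbb E[M\mid(X_i,G_i)_{i\le t}]=F(S(U,V,Z)).$$

Call the design $(X_i)_{i\le t}$ *good* if the following three conditions hold:

- every entry of $N$ is at most $\Lambda$;
- every row sum and column sum of $N$ is at most $4D$;
- $\|N-\mathbb EN\|\le4\sqrt{D\lambda}$.

A binomial variable with mean $y$ exceeds $2y+2\lambda$ with probability at most $e^{-2\lambda}$. This handles the first two conditions. Proposition 3, with $b=2$ and $v=D$, handles the third. The design is good with probability at least $1-3de^{-\lambda}$.

### B.3 The posterior mean is Lipschitz

Deducing a functional inequality from a small operator norm of the interaction is familiar from high-temperature spin systems (see Bauerschmidt and Bodineau, 2019). Here a direct Hessian bound suffices.

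**Lemma 1.** *For a good design:*

1. *$a\|N\circ(aUV^\top)\|\le\sigma^2/8$ for all $(U,V)\in\mathcal C^2$.*
2. *On the convex set $\mathcal S=\{S:\ a\|S\|\le\sigma^2/4\}$, the map $F$ is $8\eta/\sigma^2$-Lipschitz for the Frobenius norm.*

*Proof.* For any matrix $A$ and unit vectors $x,y$, the Cauchy–Schwarz inequality gives the classical bound
$$x^\top(A\circ UV^\top)y=\sum_{j\le r}(x\circ U_{\cdot j})^\top A\,(y\circ V_{\cdot j})\le\|A\|\max_i|u_i|\,\max_i|v_i|.$$
We apply it to $A=N-\mathbb EN$. All entries of $\mathbb EN$ equal $t/d^2$, and $\|UV^\top\|\le9d$. By (6),
$$a\|N\circ M\|\le9a^2D+36a^2r\sqrt{D\lambda}\le45c_0/\lambda\le\sigma^2/8.$$
This is the first claim.

Now let $S\in\mathcal S$. For a direction $(\dot U,\dot V)$, put $\dot M=a(\dot UV^\top+U\dot V^\top)$. The second derivative of $\Psi_S$ in this direction is
$$\|\dot U\|_F^2+\|\dot V\|_F^2+\frac{\langle N\circ\dot M,\dot M\rangle}{\sigma^2}+\frac{2a}{\sigma^2}\langle N\circ M-S,\dot U\dot V^\top\rangle.$$
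The third term is nonnegative. The last is at most $\frac38(\|\dot U\|_F^2+\|\dot V\|_F^2)$ in absolute value. So Proposition 5 applies to $\pi_S$ with $\alpha=1/2$.

The law $\pi_S$ is invariant under $(U,V)\mapsto(-U,-V)$, so $U$ and $V$ are centered. Fix a matrix $A$. Applying the variance inequality to each entry of $AV$ and of $A^\top U$ gives
$$\mathbb E_{\pi_S}\|AV\|_F^2\le2r\|A\|_F^2,\qquad\mathbb E_{\pi_S}\|A^\top U\|_F^2\le2r\|A\|_F^2.$$
The gradient of $\langle A,M\rangle$ is $(aAV,\,aA^\top U)$. A second application gives
$$\operatorname{Var}_{\pi_S}\langle A,M\rangle\le2a^2\cdot4r\|A\|_F^2=8\eta\|A\|_F^2.$$
The laws $\pi_S$ form an exponential family, so the Jacobian of $F$ is $\sigma^{-2}\operatorname{Cov}_{\pi_S}(M)$. Its norm is at most $8\eta/\sigma^2$ on the convex set $\mathcal S$. ∎

### B.4 What $s$ bits can retain

**Lemma 2.** *Let $\kappa^2=192\eta^2\Lambda/\sigma^2$. There is a random matrix $\Phi$ with entries in $[-1/2,1/2]$ such that $\mathbb P(\Phi\ne\overline M)\le9de^{-\lambda}$ and*
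$$\mathbb Ee^{\langle A,\Phi\rangle}\le e^{\kappa^2\|A\|_F^2/2}\qquad\text{for all }A.\tag{8}$$

*Proof.* If the design is not good, set $\Phi=0$. Now fix a good design. Let $\mathcal C_N$ be the closed convex set of pairs $(U,V)$ such that
$$a^2\sum_jN_{ij}v_jv_j^\top\preceq\sigma^2I\ \text{ for all }i,\qquad a^2\sum_iN_{ij}u_iu_i^\top\preceq\sigma^2I\ \text{ for all }j.$$
On $\mathcal C_N$ we have
$$\|N\circ(a\dot UV^\top)\|_F^2\le\Lambda a^2\sum_{i,j}N_{ij}\langle\dot u_i,v_j\rangle^2\le\Lambda\sigma^2\|\dot U\|_F^2.$$
The same bound holds for $\dot V$. Also $\|\sigma\sum_i\dot Z_i\mathbf 1_{X_i}\|_F^2\le\Lambda\sigma^2|\dot Z|^2$. Hence $S(U,V,Z)$ is $\sigma\sqrt{3\Lambda}$-Lipschitz on $\mathcal C_N\times\mathbb R^t$.

Using Euclidean projections, define
$$\Phi=F\Big(\operatorname{proj}_{\mathcal S}S\big(\operatorname{proj}_{\mathcal C_N}(U,V),Z\big)\Big).$$
Projections on closed convex sets are 1-Lipschitz. By Lemma 1, $\Phi$ is a $\kappa$-Lipschitz function of $(U,V,Z)$. Its entries lie in $[-1/2,1/2]$, because $F$ averages matrices with this property.

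The set $\mathcal C_N$ is invariant under $U\mapsto-U$, the set $\mathcal S$ is symmetric, and $F(-S)=-F(S)$. So $\Phi$ changes sign under $(U,V,Z)\mapsto(-U,V,-Z)$, and it is centered given the design. The law of $(U,V,Z)$ is independent of the design and satisfies Proposition 5 with $\alpha=1$. This proves (8) conditionally on each design, and hence unconditionally.

It remains to compare $\Phi$ with $\overline M$. For a good design, they agree unless one of the projections moves its argument.

For the first projection, apply Proposition 6 to the matrices $\operatorname{diag}(\sqrt{N_{i1}},\dots,\sqrt{N_{id}})$, and to their analogues for the columns. By (6), the resulting bound satisfies
$$a\big(2\sqrt D+2\sqrt{\Lambda r}\big)\le6a\sqrt{D\lambda}=6\sqrt{c_0}/\lambda\le\sigma.$$
Conditioning on $\mathcal C^2$ at most doubles probabilities. So $(U,V)\notin\mathcal C_N$ with probability at most $4de^{-\lambda}$.

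For the second projection, apply the Gaussian case of Proposition 3 with $v=4D$. Except with probability $2de^{-\lambda}$,
$$a\sigma\Big\|\sum_iZ_i\mathbf 1_{X_i}\Big\|\le a\sigma\sqrt{8D\lambda}=\sqrt{c_0}\,\lambda^{-3/2}\le\sigma^2/8.$$
By the first part of Lemma 1, we then have $S(U,V,Z)\in\mathcal S$. Adding the probability of a bad design gives $9de^{-\lambda}$. ∎

**Lemma 3.** *For every $t\le T$, we have $\mathbb E\|\mathbb E[M\mid W_t]\|_F^2\le4\kappa^2s+18d^3e^{-\lambda}$.*

*Proof.* We first use a standard entropy bound for sub-Gaussian vectors (compare Russo and Zou, 2016). For a state $w$ of probability $p_w>0$, let $\Phi_w=\mathbb E[\Phi\mid W_t=w]$. Jensen's inequality and (8) give
$$p_w\,e^{\langle A,\Phi_w\rangle}\le e^{\kappa^2\|A\|_F^2/2}.$$
Taking $A=\Phi_w/\kappa^2$ yields $\|\Phi_w\|_F^2\le2\kappa^2\log(1/p_w)$. There are at most $2^s$ states, so $\mathbb E\|\mathbb E[\Phi\mid W_t]\|_F^2\le2\kappa^2s$.

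Given $(X_i,G_i)_{i\le t}$, the state $W_t$ is independent of $M$. Hence $\mathbb E[M\mid W_t]=\mathbb E[\overline M\mid W_t]$. By Lemma 2, $\mathbb E\|\overline M-\Phi\|_F^2\le9d^3e^{-\lambda}$. The claim follows from $\|x+y\|_F^2\le2\|x\|_F^2+2\|y\|_F^2$ and Jensen's inequality. ∎

### B.5 End of the proof of Theorem 3

Let $P_t$ be the law of $W_t$ on the modified stream, and let $P^0_t$ be its law under $M=0$. Under $M=0$, the next sample is uniform on $[d]^2\times\{\pm1\}$ and independent of $W_t$.

On the modified stream, given $W_t$, the position $X_{t+1}$ is uniform. If this position is $x$, the sign has mean $\mathbb E[h(M_x)\mid W_t]$. A sign of mean $y$ has divergence at most $y^2$ from a fair sign. By data processing, the chain rule, (7) and Lemma 3,
$$\begin{aligned}\mathrm{KL}(P_{t+1},P^0_{t+1})-\mathrm{KL}(P_t,P^0_t)&\le\frac2{d^2}\,\mathbb E\|\mathbb E[M\mid W_t]\|_F^2+2e^{-2\lambda}\\&\le\frac{8\kappa^2s}{d^2}+38de^{-\lambda}.\end{aligned}$$
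We have $P_0=P_0^0$. Condition (3) gives $T/d^2\le c_0\lambda^{-3}\min\{1/(s\eta^2),\,1/(\eta\sqrt s)\}$. Summing over $t$,
$$\mathrm{KL}(P_T,P^0_T)\le C\lambda\eta^2s\,\frac T{d^2}\Big(\frac T{d^2}+\lambda\Big)+38Tde^{-\lambda}\le Cc_0+10^{-8}.$$
We apply Pinsker's inequality and add the distance $Te^{-\lambda}$ between the two streams. For $c_0$ small enough, the total variation is at most $1/10$. ∎

## C Lower bound for active strategies

We prove Theorem 2. Fix an $s$-bit strategy with $n$ rounds and expected loss at most $\varepsilon$ on $\mathcal P(R)$. All observations are binary.

**Step 1: the cost of estimation.** We show that $n\ge n_0/144$, by Assouad's method. This step does not use the memory bound.

Let $r_0=\lfloor R/K\rfloor$ and $\gamma^2=9\varepsilon K^{-1/p}\le1/4$. In every column of every matrix, mark the first $r_0$ blocks of $\lfloor d/r_0\rfloor$ consecutive entries. Fill each block with $\gamma$ times its own uniform sign, and put zeros elsewhere. Each matrix has rank at most $r_0$, and its blocks cover at least half of its entries.

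Flipping one sign changes the law of the full transcript by a divergence of at most $4\gamma^2$ times the expected number of samples in that block. There are $Kr_0d$ blocks. Suppose that $n\le Kr_0d/(8\gamma^2)$. By Pinsker's and Jensen's inequalities, the total variation caused by a flip is then at most $1/2$, on average over blocks and sign patterns.

The mean of the estimate over a block thus fails to have the right sign with average probability at least $1/4$. Such a block contributes a squared error of at least $\gamma^2$ per entry. Hence
$$\mathbb E\mathcal L^p\ge K^{1/p}\,\mathbb E\Big[\frac1K\sum_k\mathrm{err}_k\Big]\ge\frac{K^{1/p}\gamma^2}8>\varepsilon,$$
a contradiction. So $n\ge Kr_0d/(8\gamma^2)\ge n_0/144$.

**Step 2: choice of parameters.** Let $C_1$ be a large constant. By (1), Step 1 proves the theorem when $Kq_\star/R\le C_1\ell^3$. Assume the opposite. Then, by (2),
$$C_1\ell^3\le q_\star\le\psi_s(\eta_\star)\le d\le s,\qquad q_\star\eta_\star\le d/s\le1.$$
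Suppose, for a contradiction, that $n\le c_1\ell^{-3}n_\star$ for a small constant $c_1$. Set
$$\eta=100\eta_\star,\qquad r=\lfloor c_0q_\star/100\rfloor,\qquad T=\lceil80n/K\rceil,\qquad\lambda=50\ell.$$
We check the hypotheses of Theorem 3 for memory $2s$.

- Since $n\le n_\star\le KRd/\varepsilon\le e^{2\ell}$, we have $\lambda\ge10\log(10Td)$.
- For $C_1$ large, $\lambda^3\le r\le\min\{d,c_0/\eta\}$.
- We have $\min\{r,\psi_{2s}(\eta)\}\ge c_0q_\star/200$ and $T\le1+80c_1\ell^{-3}q_\star d/\eta_\star$. So the bound on $T$ in (3) holds for $c_1$ small and $C_1$ large.

Let $\mu$ be the law given by Theorem 3.

**Step 3: hiding the matrices.** Let $m=\lfloor R/q_\star\rfloor$, so that $R/(2q_\star)\le m\le K$. Form $m$ disjoint groups of $g=\lfloor K/m\rfloor\ge K/(2m)$ matrices.

In each group, independently, draw a fair bit $b$ and a uniform member $J$. If $b=1$, draw $M^J$ from $\mu$. All other matrices are zero. The total rank is at most $mr\le R$, so the problem always lies in $\mathcal P(R)$.

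At least half of the groups receive at most $2n/m$ queries in expectation. Fix such a group, and let $T_J$ be the number of queries to its member $J$. Given $b=0$, the index $J$ is independent of the transcript. Hence
$$\mathbb E[T_J\mid b=0]\le\frac{4n}{mg}\le\frac{8n}K,\qquad\mathbb P(T_J>T\mid b=0)\le\frac1{10}.\tag{9}$$

**Step 4: reduction to one matrix.** Condition on $J$ and on the matrices of the other groups. We build a strategy for the single matrix $M^J$. It simulates the active strategy, answers queries to $J$ from its own stream, and generates all other answers itself.

While it waits for a sample, it stores the simulated round and state. If the simulation ends, it records whether $\|\widehat M^J\|_F^2<\eta d^2/8$ and ignores further samples. This takes at most $n2^s+2\le2^{2s}$ states. Its state after $T$ samples determines the event
$$\mathcal A=\big\{T_J\le T\ \text{ and }\ \|\widehat M^J\|_F^2<\eta d^2/8\big\}.$$
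We apply Theorem 3 and average over the conditioning. This gives
$$\mathbb P(\mathcal A\mid b=1)\ge\mathbb P(\mathcal A\mid b=0)-\tfrac1{10}.$$

Let $\mathcal E=\{\mathrm{err}_J\ge\eta/8\}$. If $b=0$, then $M^J=0$, and (9) gives
$$\mathbb P(\mathcal E\mid b=0)\ge\tfrac9{10}-\mathbb P(\mathcal A\mid b=0).$$
If $b=1$, then $\mathcal A$ and $\|M^J\|_F^2\ge\eta d^2/2$ together imply $\mathcal E$, by the triangle inequality. Hence
$$\mathbb P(\mathcal E\mid b=1)\ge\mathbb P(\mathcal A\mid b=0)-\tfrac2{10}.$$
Averaging the two bounds gives $\mathbb P(\mathcal E)\ge1/3$, and so $\mathbb E\,\mathrm{err}_J\ge\eta/24$.

This holds for at least $m/2$ groups. The loss is at least $m^{1/p}$ times the average of $\mathrm{err}_J$ over the $m$ groups. Therefore
$$\mathbb E\mathcal L^p\ge\frac{m^{1/p}\eta}{48}\ge\frac{100}{96}\Big(\frac R{q_\star}\Big)^{1/p}\eta_\star=\frac{100}{96}\,\varepsilon>\varepsilon.$$
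This contradiction shows that $n>c_1\ell^{-3}n_\star$. ∎
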